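# Inapproximability of Optimal Flows in the Generalized Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized network flow (GNF) problem asks for the cheapest operation of a network whose lines obey convex monotone laws. Sojoudi, Fattahi and Lavaei showed that a convex relaxation finds the optimal injections of a feasible instance, although its flows may violate the line equations. We ask how much of this error can be removed in polynomial time. Let $\Lambda$ be the total loss at the optimum, and measure a flow vector that respects the line limits by the $\ell_1$ residual of the nodal and line equations. When losses are nonnegative, the relaxation has residual at most $\Lambda$. We prove that, for every fixed $\varepsilon\in(0,1)$, reaching $(1-\varepsilon)\Lambda$ is NP-hard, even if the optimal injections are given. This holds for acyclic networks with one generator, one load and parabolic losses that consume a constant share of the generation. It also holds for networks of maximum degree three with identical lines and an inverse-polynomial line limit. On the latter networks, it is NP-hard even to find a vector that has constant positive correlation with some optimal flow. The proof shows that the maximum Euclidean norm over a single-commodity flow polytope has no constant-factor approximation unless P = NP.

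**Keywords** Network flow · Lossy networks · Convex relaxation · Hardness of approximation · Norm maximization · Optimal power flow

## 1 Introduction

In a lossy network, the amount that a line delivers is typically a concave function of the amount that it receives. If surplus can be discarded, optimizing the flows is a convex problem [3, 4]. If every unit must be accounted for, the line laws are nonlinear equations and convexity is lost. Sojoudi, Fattahi and Lavaei [1] study this second problem under the name generalized network flow (GNF). They prove that, for feasible instances and under a mild constraint qualification, relaxing the equations to inequalities preserves the optimal injections. Their relaxation, called CGNF, also gives correct flows when the optimal injection vector is a Pareto point. Otherwise it may report losses that its own flows do not produce.

The question posed in [1] is whether both injections and flows can be found efficiently for feasible instances. Since the injections are known exactly, one may hope that rounding, local search or a stronger relaxation will remove most of the remaining error. We show that, in the worst case and unless P = NP, no polynomial-time method improves the error guarantee of CGNF by any constant factor.

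The obstacle is that a flow must be concentrated on few lines in order to dissipate a large prescribed amount. With parabolic losses, this leads to maximizing a Euclidean norm over a flow polytope. Over general polytopes, norm maximization is NP-hard [5] and admits no constant-factor approximation unless P = NP [6]. Those results allow arbitrary linear constraints, whereas a flow variable occurs only in its own limits and in two conservation equations. We prove constant-factor hardness for flow polytopes, and nearly logarithmic hardness for the squared norm unless NP has quasi-polynomial algorithms. We know of no earlier result excluding all constant factors for these polytopes.

Several ingredients are borrowed. Our set system is a variant of Feige's partition-system reduction [7], in the spirit of its strengthening by Feige, Lovász and Tetali [8]. Composing a covering instance with itself along a tree is an idea of Halperin and Krauthgamer [9]. The parametric functions in our analysis come from the theory of lexicographically optimal bases [10]. Label cover has also been encoded in single-commodity flows before, for network design [11]. The main new ingredient is Lemma 2, which bounds the total dissipation in the composed network independently of its depth.

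### 1.1 Relevance to Power Systems

With fixed voltage magnitudes, small angles and phase shifters, the active-power optimal power flow (OPF) problem is a GNF problem [1]. Related exactness results appear in [12, 13].

The closest hardness results for power networks concern exact feasibility and use constraints that GNF does not have. Lehmann, Grastien and Van Hentenryck [14] prescribe both active and reactive demand on a star. Bienstock and Verma [15] use lossless lines and the consistency of angles around cycles. Our lower bound uses neither mechanism. It applies to approximate solutions, in a model where the relaxation already gives the optimal cost and dispatch.

### 1.2 Notations

- $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max\{a,0\}$.
- $\mathrm{out}(i)$ and $\mathrm{in}(i)$ are the sets of arcs leaving and entering node $i$.
- $\mu$ is the uniform probability measure on the finite set under discussion.
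- A search task is *NP-hard* if a polynomial-time algorithm for it implies P = NP. It is *quasi-NP-hard* if such an algorithm implies $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

## 2 Problem Statement and Contributions

Consider a network with $M$ oriented lines. Line $e$ has flows $x_e$ and $y_e$ entering it at its tail and head. Its *law* $f_e$ is convex and strictly decreasing on $[x_e^{\min},x_e^{\max}]$. We assume that its *loss* $\ell_e(x)=x+f_e(x)$ is nonnegative. A *flow vector* is a pair $(\mathbf x,\mathbf y)$ with $x_e\in[x_e^{\min},x_e^{\max}]$ for all $e$. Its injections are

$$p_i(\mathbf x,\mathbf y)=\sum_{e\in\mathrm{out}(i)}x_e+\sum_{e\in\mathrm{in}(i)}y_e .$$

Write $\mathbf p(\mathbf x)$ for the injection vector when $y_e=f_e(x_e)$ on every line. The set of all such vectors is the *injection region* $\mathcal P$.

GNF minimizes a sum of convex, strictly increasing nodal costs subject to $y_e=f_e(x_e)$ and $\mathbf p^{\min}\le\mathbf p\le\mathbf p^{\max}$. CGNF replaces the line equations by $f_e(x_e)\le y_e\le f_e(x_e^{\min})$. We study the task that remains once the optimal injection vector $\mathbf p^*$ is known.

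**Flow Recovery Problem:** *Given a network and a rational vector $\mathbf p^*$ that is promised to lie in $\mathcal P$, find a flow vector with small residual*

$$\mathrm{res}(\mathbf x,\mathbf y)=\|\mathbf p(\mathbf x,\mathbf y)-\mathbf p^*\|_1+\sum_e|y_e-f_e(x_e)|.$$

Every such input comes from a feasible GNF instance. Indeed, if $\mathbf p^{\min}=\mathbf p^*\le\mathbf p^{\max}$, then $\mathbf p^*$ is the unique optimal injection vector of both GNF and CGNF. We therefore call $\mathbf x^*$ an *optimal flow* if it obeys the limits and $\mathbf p(\mathbf x^*)=\mathbf p^*$.

Define

$$\Lambda=\sum_i p_i^*,\qquad \lambda(\mathbf x)=\sum_e\ell_e(x_e)=\sum_i p_i(\mathbf x).$$

Every optimal flow has total loss $\Lambda$. By the triangle inequality,

$$\mathrm{res}(\mathbf x,\mathbf y)\ \ge\ \|\mathbf p(\mathbf x)-\mathbf p^*\|_1=\Lambda-\lambda(\mathbf x)+2\sum_i\big(p_i(\mathbf x)-p_i^*\big)_+ .\tag{1}$$

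**Proposition 1** *Every feasible point of CGNF with injection vector $\mathbf p^*$ has residual $\Lambda-\lambda(\mathbf x)\le\Lambda$.*

*Proof:* The residual equals $\sum_e(y_e-f_e(x_e))=\sum_e(x_e+y_e)-\lambda(\mathbf x)$, and $\sum_e(x_e+y_e)=\Lambda$. ■

This guarantee does not require an exact solver. If the nodal equations and the inequalities $y_e\ge f_e(x_e)$ are each violated by at most $\delta$ in total, the same calculation gives residual at most $\Lambda+4\delta$.

We prove that the coefficient of $\Lambda$ in Proposition 1 is the best possible in two settings.

- **One generator and one load.** Suppose that the generator supplies one unit and that each line has a parabolic loss, equal to a fixed fraction $\rho$ of its input at full load. Improving on $\Lambda$ by more than $404\rho$ is NP-hard, even when $\Lambda$ is close to one (Theorem 2).
- **Identical lines.** Fix a smooth law whose loss is quadratic to leading order. With a common inverse-polynomial limit and maximum degree three, reaching $(1-\varepsilon)\Lambda$ is NP-hard. So is finding a direction that has constant positive correlation with an optimal flow (Theorem 3).

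## 3 Main Results

Subsection 3.1 explains the idea on a small network. Subsection 3.2 contains the main construction, which is lossless. Subsections 3.3 and 3.4 transfer it to lossy networks, and Subsection 3.5 treats power lines.

### 3.1 Illustrative Example

Take a graph on six points. Connect a source to each point by an arc of capacity $1/6$. Create a collector node for every edge of the graph, and let each point feed the collectors of its incident edges. Finally, connect each collector to a sink by an arc of capacity $c=1/3$. With small parabolic losses, the dissipation on these last arcs is, to first order, proportional to $\sum x_e^2/c$.

If the graph is a hexagon, a perfect matching fills three collectors, and the sum is $1$. If the graph consists of two triangles, each triangle has only $1/2$ to distribute. Its best split is $(1/3,1/6,0)$, so the sum is at most $5/6$. Maximum dissipation therefore detects whether a family of sets contains a partition.

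Putting copies of this network in series multiplies both values by the same number. To obtain an unbounded ratio, we nest the copies so that choices at different depths compete for the same source arcs.

### 3.2 Dissipation in Layered Networks

A *layered graph of depth $H$* has node levels $0,\dots,H$. Level $0$ consists of the source and level $H$ of the sink. The arcs of layer $j$ lead from level $j-1$ to level $j$ and have capacities $c_e>0$.

A *preflow* is a vector $0\le\mathbf x\le\mathbf c$ whose outflow is at most its inflow at every intermediate node. It is a *lossless flow* if equality holds at all these nodes. Its *value* is the outflow of the source. Put

$$\Phi(\mathbf x)=\sum_e x_e^2/c_e .$$

**Theorem 1** *Given a 3CNF formula of size $n$ and an integer $L\ge2$, one can construct in time $n^{O(L\log L)}$ a connected layered graph $\mathcal H$ of depth $L+2$ with the following properties. The numbers $1/c_e$ are integers bounded by $n^{O(L\log L)}$, the source arcs have total capacity one, and:*

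1) *If the formula is satisfiable, every arc lies on a source–sink path, and there is a lossless flow $\mathbf x^\sharp$ of value one with $x^\sharp_e\in\{0,c_e\}$ for all $e$. In particular, $\Phi(\mathbf x^\sharp)=L+2$.*
2) *If the formula is unsatisfiable, every preflow satisfies $\Phi(\mathbf x)\le404$.*

The proof needs two lemmas and one cited result. The latter is Raz's parallel repetition theorem [16] applied to the clause–variable game for Feige's gap version of 3SAT-5 [7].

**Fact 1** *There is a constant $\gamma>0$ with the following property. For every $r\ge1$, a 3CNF formula of size $n$ can be converted in time $n^{O(r)}$ into:*

- *a simple bipartite graph on $U\cup V$, with all degrees equal to $3^r$ on $U$ and $5^r$ on $V$;*
- *label sets $\Sigma_U$ and $\Sigma_V$ of sizes $7^r$ and $2^r$;*
- *a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for every edge $uv$.*

*A labeling $(a,b)$ satisfies $uv$ if $\pi_{uv}(a(u))=b(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $s=2^{-\gamma r}$ of them.*

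**Lemma 1** *From the instance in Fact 1, one can construct in time $n^{O(r)}$ a set $\Omega$ and an indexed family $\mathcal S$ of subsets, each of measure $1/|U|$, such that:*

1) *If the formula is satisfiable, some subfamily partitions $\Omega$.*
2) *Otherwise, every subfamily whose measures sum to $w$ has a union of measure at most*

$$\phi(w)=\frac{2w}{w+2}+4\sqrt{sw}.\tag{2}$$

*Proof:* Let $\mathbb F$ be the field with $5^r$ elements. Regard $\Sigma_V$ as a subset of $\mathbb F$, and for each $v\in V$ identify the neighbors of $v$ with $\mathbb F$. Let $\Omega$ consist of all pairs $(v,h)$, where $v\in V$ and $h$ is a polynomial over $\mathbb F$ of degree at most two. For $u\in U$ and $a\in\Sigma_U$, define

$$S_{u,a}=\{(v,h): v\text{ is adjacent to }u,\ \ h(\pi_{uv}(a))=u\}.$$

This set has measure $3^r/(5^r|V|)=1/|U|$.

If $(a,b)$ satisfies all edges, then $(v,h)\in S_{u,a(u)}$ exactly when $u$ is the neighbor $h(b(v))$ of $v$. This proves Part 1.

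For Part 2, describe the subfamily by lists $\mathcal L_u\subseteq\Sigma_U$. The average list size is $w$, which we may assume is positive. Let $P_{v,b}$ be the fraction of neighbors $u$ of $v$ with $b\in\pi_{uv}(\mathcal L_u)$, and put

$$z_v=\sum_bP_{v,b},\qquad P_v=\max_bP_{v,b}.$$

By regularity, the average of $z_v$ is at most $w$.

Fix $v$ with $z=z_v>0$, and choose $h$ uniformly. For each $b$, consider the event that the neighbor $u=h(b)$ satisfies $b\in\pi_{uv}(\mathcal L_u)$. These events have probabilities $P_{v,b}$ and are three-wise independent. Let $X$ count those that occur. The point $(v,h)$ is covered exactly when $X\ge1$.

With $\beta=\sum_bP_{v,b}^2\le zP_v$, we have

$$\mathbb E X=z,\qquad \mathbb E[X(X-1)]=z^2-\beta,\qquad \mathbb E[X^2(X-1)]\le z^3+2z^2 .$$

The Cauchy–Schwarz inequality gives

$$\mathbb E(X-1)_+\ \ge\ \frac{(z^2-\beta)^2}{z^2(z+2)}\ \ge\ \frac{z^2-2\beta}{z+2}.$$

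Therefore

$$\Pr[X\ge1]=z-\mathbb E(X-1)_+\le\frac{2z}{z+2}+2P_v.\tag{3}$$

This also holds when $z=0$.

It remains to bound the average of $P_v$. Label each $v$ by a maximizer $b(v)$ of $P_{v,b}$. The average of $P_v$ is then the fraction of edges with $b(v)\in\pi_{uv}(\mathcal L_u)$. Label each $u$ by a uniform member of its list, or arbitrarily if the list is empty.

For any $k>0$, at most a fraction $w/k$ of all edges have $|\mathcal L_u|>k$. Every other edge with $b(v)\in\pi_{uv}(\mathcal L_u)$ is satisfied with probability at least $1/k$, so these edges form a fraction at most $ks$. Taking $k=\sqrt{w/s}$ bounds the average of $P_v$ by $2\sqrt{sw}$. Since $2z/(z+2)$ is increasing and concave, averaging (3) over $v$ proves (2). ■

**Definition 1** *A* word *is a sequence $\alpha=(S_1,\dots,S_j)$ of members of $\mathcal S$ with $0\le j\le L$. Words of length $L$ are* leaves. *The* children *of a shorter word $\alpha$ are the words $\alpha S$ with $S\in\mathcal S$. Define*

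$$C_\alpha=S_1\times\dots\times S_j\times\Omega^{L-j},\qquad \mu_\alpha=\mu(C_\alpha).$$

*For a set $W$ of leaves, put $C(W)=\bigcup_{\beta\in W}C_\beta$.*

**Lemma 2** *Suppose that $\mathcal S$ satisfies the bound (2) with $s\le(200L)^{-4}$. Give the leaves weights $\xi_\beta\ge0$ such that*

$$\xi(W):=\sum_{\beta\in W}\xi_\beta\le\mu(C(W))\quad\text{for every set $W$ of leaves}.\tag{4}$$

*Let $\xi_\alpha$ be the total weight of the leaves that extend $\alpha$. Then, summing over all words,*

$$\sum_\alpha \xi_\alpha^2/\mu_\alpha\le402 .$$

*Proof:* Put $\sigma_\alpha=\xi_\alpha/\mu_\alpha$, so that the term of $\alpha$ is $\xi_\alpha\sigma_\alpha$. By (4), we have $\sigma_\alpha\le1$, and the weights of the words of any one length sum to at most one. Thus the leaves contribute at most $1$. The non-leaves with $\sigma_\alpha<1/L$ also contribute at most $1$. We show that the remaining words contribute at most $400$.

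For $t\in[0,1]$, define

$$E_\alpha(t)=\max_W\{\xi(W)-t\,\mu(C(W))\},$$

where $W$ ranges over all sets of leaves extending $\alpha$, including the empty set. This function is nonnegative, nonincreasing, convex and piecewise linear. Moreover,

$$E_\alpha(1)=0,\qquad \xi_\alpha-t\mu_\alpha\le E_\alpha(t)\le\xi_\alpha.\tag{5}$$

For a non-leaf, put $\bar E_\alpha=\sum_SE_{\alpha S}$. Taking the union of maximizing sets of the children shows that $E_\alpha\ge\bar E_\alpha$. Hence the numbers

$$G_\alpha=\int_0^1\big(E_\alpha(t)-\bar E_\alpha(t)\big)\,t^{-1/2}\,dt$$

are nonnegative. Their sum telescopes along the tree, so

$$\sum_{\alpha\text{ non-leaf}}G_\alpha\le\int_0^1E_\emptyset(t)\,t^{-1/2}\,dt\le2 .$$

It therefore suffices to prove that

$$G_\alpha\ge\mu_\alpha\sigma_\alpha^2/200\quad\text{for every non-leaf with }\sigma_\alpha\ge1/L.\tag{6}$$

Fix such a word $\alpha=(S_1,\dots,S_j)$. Write $\sigma=\sigma_\alpha$, $J=E_\alpha/\mu_\alpha$ and $\bar J=\bar E_\alpha/\mu_\alpha$.

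*Case 1: $\bar J(\sigma/4)\le\sigma/4$.* On $[\sigma/4,\sigma/2]$ we have $\bar J\le\sigma/4$, while $J\ge\sigma/2$ by (5). Hence $G_\alpha/\mu_\alpha\ge\sigma^2/16$.

*Case 2: $\bar J(\sigma/4)>\sigma/4$.* Let $W_S(t)$ attain the maximum in $E_{\alpha S}(t)$, and put

$$w(t)=\frac1{\mu_\alpha}\sum_S\mu\big(C(W_S(t))\big).$$

Except at finitely many points, $w=-\bar J'$. Since $\bar J(1)=0$, it follows that

$$\int_{\sigma/4}^1w(t)\,dt>\frac\sigma4.\tag{7}$$

Also, $0\le\bar J(t)\le\sigma-tw(t)$, so $w(t)\le4$ on $[\sigma/4,1]$.

Fix $t$ in this interval. Each set $C(W_S(t))$ has the form

$$S_1\times\dots\times S_j\times S\times B_S,\qquad B_S\subseteq\Omega^{L-j-1},$$

where $\Omega^0$ is a one-point space. For each $\zeta\in\Omega^{L-j-1}$, apply (2) to the subfamily $\{S:\zeta\in B_S\}$. The sum of the measures in this subfamily has average $w(t)$ over $\zeta$. As $\phi$ is concave, Jensen's inequality gives

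$$\mu\Big(\bigcup_SC(W_S(t))\Big)\le\mu_\alpha\,\phi(w(t)).$$

Using $\bigcup_SW_S(t)$ in the definition of $E_\alpha(t)$, we obtain

$$J(t)-\bar J(t)\ \ge\ t\big(w(t)-\phi(w(t))\big)\ \ge\ t\Big(\frac{w(t)^2}{6}-8\sqrt s\Big).$$

By (7), the Cauchy–Schwarz inequality and $\int_0^1t^{-1/2}dt=2$,

$$\frac{\sigma^2}{16}\le2\int_{\sigma/4}^1t^{1/2}w(t)^2\,dt .$$

Consequently $G_\alpha/\mu_\alpha\ge\sigma^2/192-8\sqrt s$. Finally, $8\sqrt s\le1/(5000L^2)\le\sigma^2/5000$ and $1/192-1/5000>1/200$. This proves (6). ■

*Proof of Theorem 1:* Apply Lemma 1 with $r=O(\log L)$ large enough that $s\le(200L)^{-4}$. Put $\nu=|\Omega|^{-L}$. The nodes of $\mathcal H$ are a source, the points of $\Omega^L$, and all words. The empty word is the sink. There are three kinds of arcs:

- from the source to each $\omega\in\Omega^L$, with capacity $\nu$;
- from $\omega$ to each leaf $\beta$ with $\omega\in C_\beta$, with capacity $\nu$;
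- from each word $\alpha$ of length $j\ge1$ to its parent, with capacity $\mu_\alpha=|U|^{-j}$.

The graph is connected, and its depth, size and capacities are as claimed.

Suppose that a subfamily $\mathcal S_0$ partitions $\Omega$. The sets $C_\beta$ of the leaves over $\mathcal S_0$ then partition $\Omega^L$. Send $\nu$ units from the source through each $\omega$ to its leaf in this partition, and from there to the sink. A word $\alpha$ over $\mathcal S_0$ receives exactly $\mu_\alpha$, and every other word receives nothing. This is the flow $\mathbf x^\sharp$. Every $\omega$ has an outgoing arc and every $C_\beta$ is nonempty, so every arc lies on a source–sink path.

Suppose now that the formula is unsatisfiable. Given a preflow, let $\xi_\beta$ be the inflow of leaf $\beta$. A set $W$ of leaves is fed only by the points of $C(W)$, each of which sends at most $\nu$. Thus (4) holds. By induction from the leaves, the arc leaving a word $\alpha$ carries at most $\xi_\alpha$. Lemma 2 bounds the contribution of these arcs to $\Phi$ by $402$. Each of the first two layers contributes at most $1$, since $x_e^2/c_e\le x_e$. ■

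### 3.3 Networks with One Generator and One Load

Fix a rational $\rho\in(0,1/2)$. Turn each arc of a layered graph of depth $H$ into a line with

$$f_e(x)=-x+\rho x^2/c_e,\qquad 0\le x\le c_e.\tag{8}$$

These laws are convex and strictly decreasing, and they differ only in scale. Define $q_0=1$ and $q_{j+1}=q_j-\rho q_j^2$. Prescribe the injections

$$p^*_{\rm source}=1,\qquad p^*_{\rm sink}=-q_H,\qquad p_i^*=0\ \text{ elsewhere}.\tag{9}$$

Then $\Lambda=1-q_H$. Since $1/q_{j+1}\ge1/q_j+\rho$, this loss tends to one as $H$ grows.

**Theorem 2** *Fix $\rho$ and $H\ge4$ such that $\Lambda>404\rho$. For layered networks of depth $H$ satisfying (8) and (9), it is NP-hard to distinguish between the following cases:*

1) *$\mathbf p^*\in\mathcal P$.*
2) *Every flow vector has residual at least $\Lambda-404\rho$.*

*In particular, flow recovery with residual less than $\Lambda-404\rho$ is NP-hard on these networks.*

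*Proof:* Use Theorem 1 with $L=H-2$. If the formula is satisfiable, put $x_e=q_{j-1}x_e^\sharp$ in layer $j$. Because $x^\sharp_e\in\{0,c_e\}$, line $e$ delivers $-f_e(x_e)=q_jx_e^\sharp$. Conservation of $\mathbf x^\sharp$ now gives $\mathbf p(\mathbf x)=\mathbf p^*$.

Suppose that the formula is unsatisfiable. Take any flow vector and set $\delta_i=(p_i(\mathbf x)-p^*_i)_+$. Construct $0\le\mathbf x'\le\mathbf x$ level by level, leaving the source arcs unchanged. At an intermediate node $i$, if the outflow exceeds the delivered amount $-\sum_{e\in\mathrm{in}(i)}f_e(x_e')$, reduce it to that amount. The result is a preflow, so

$$\lambda(\mathbf x')=\rho\,\Phi(\mathbf x')\le404\rho .$$

Let $\Delta_e=x_e-x'_e$ and $\Delta'_e=f_e(x'_e)-f_e(x_e)$ be the reductions in the input and output of line $e$. Both are nonnegative. At each intermediate node,

$$\sum_{e\in\mathrm{out}(i)}\Delta_e\le\delta_i+\sum_{e\in\mathrm{in}(i)}\Delta'_e .$$

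Summing these inequalities gives

$$\lambda(\mathbf x)-\lambda(\mathbf x')=\sum_e(\Delta_e-\Delta_e')\le\sum_i\delta_i .$$

By (1), the residual is at least $\Lambda-404\rho$.

For the last assertion, run a recovery algorithm for its polynomial time bound and check its output. It produces a flow vector with residual below $\Lambda-404\rho$ exactly when the formula is satisfiable. ■

**Corollary 1** *For all fixed $\varepsilon,\Lambda_0\in(0,1)$, flow recovery with residual at most $(1-\varepsilon)\Lambda$ is NP-hard on acyclic networks with parabolic losses, one generator of output one, one load, and $\Lambda_0\le\Lambda\le\Lambda_0+\varepsilon$.*

*Proof:* Choose a rational $0<\rho<\varepsilon\Lambda_0/404$ and the least $H$ with $1-q_H\ge\Lambda_0$. Consecutive values of $q_j$ differ by at most $\rho$, so $H\ge4$ and $\Lambda\le\Lambda_0+\rho$. Since $404\rho<\varepsilon\Lambda$, Theorem 2 applies. ■

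On the constructed instances, the source lines are full in every CGNF solution with injections $\mathbf p^*$. Such a solution has residual at most $\Lambda-\rho$. Thus the term $404\rho$ is sharp for these instances up to its constant.

### 3.4 Networks of Identical Lines

The preceding networks have one-directional lines, unequal limits and nodes of large degree. None of these features is needed if the common limit may decrease with the size of the network.

**Theorem 3** *Let $f$ be twice continuously differentiable near zero, with $f(0)=0$, $f'(0)=-1$ and $f''(0)>0$. There is a rational $\tau_0>0$ for which the following holds. Consider flow recovery on connected simple graphs of maximum degree three, where all $M$ lines have law $f$ and limits $[-\tau,\tau]$ with $\tau=\tau_0M^{-3}$. For every fixed $\varepsilon\in(0,1)$, each of these tasks is NP-hard:*

1) *Find a flow vector with residual at most $(1-\varepsilon)\Lambda$.*
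2) *Find a nonzero vector $\mathbf v$ such that $\langle\mathbf v,\mathbf x^*\rangle\ge\sqrt\varepsilon\,\|\mathbf v\|\,\|\mathbf x^*\|$ for at least one optimal flow $\mathbf x^*$.*

*For every fixed $\delta\in(0,1)$, both tasks are quasi-NP-hard with $\varepsilon=(\log M)^{\delta-1}$. All these statements also hold with limits $[f(\tau),\tau]$.*

The vector in Part 2 need not satisfy any constraint of the network. In particular, it is NP-hard to output a point within distance $(1-\varepsilon)\|\mathbf x^*\|$ of some optimal flow $\mathbf x^*$. The zero vector is at distance $\|\mathbf x^*\|$.

We first put Theorem 1 into a uniform form.

**Lemma 3** *Given a 3CNF formula of size $n$ and an integer $L\ge2$, one can construct in time $n^{O(L\log L)}$:*

- *a connected simple oriented graph of maximum degree three, with $M\ge L$ arcs and incidence matrix $A$ (with $+1$ at tails);*
- *a positive integer $K\le M$;*
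- *a rational vector $\mathbf d$ such that $Q=\{\mathbf z\in[-1,1]^M:A\mathbf z=\mathbf d\}$ is nonempty.*

*These have the following properties:*

1) *If the formula is satisfiable, $Q$ contains points $\mathbf z^0,\mathbf z^1$ with $\|\mathbf z^i\|_\infty\le1-M^{-2}$, $\|\mathbf z^0\|^2\le2K$ and $\|\mathbf z^1\|^2\ge KL/4$.*
2) *Otherwise, $\|\mathbf z\|^2\le406K$ on the larger polytope*

$$\tilde Q=\{\mathbf z\in[-1,1]^M:\|A\mathbf z-\mathbf d\|_1\le1/M\}.$$

*Proof:* Let the graph $\mathcal H$ of Theorem 1 have $m$ arcs, depth $H=L+2\le m$ and smallest capacity $\nu$. Set $K=4m$, and modify $\mathcal H$ in three steps:

- Identify the source with the sink.
- Replace every node by a path of *connector* arcs, with one vertex for each arc incident with that node.
- Replace each original arc $e$ by a directed path of $2+K/c_e$ arcs.

The result is connected and simple and has maximum degree three. Also $M\ge4m/\nu$, so $K,L\le M$.

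Define a vector $\mathbf a$ to be $-1$ on the first arc of the path of $e$, to be $1-c_e$ on its second arc, and to be zero on all other arcs. Put $\mathbf d=A\mathbf a$, so that $\mathbf a\in Q$.

If $\mathbf z\in Q$, then $\mathbf z-\mathbf a$ is a circulation. It has a constant value $x_e$ along the path of $e$. The limits on the first two arcs force $0\le x_e\le c_e$, so $\mathbf x$ is a lossless flow in $\mathcal H$. Conversely, every lossless flow determines a point of $Q$. Indeed, each connector carries a signed partial sum of the flows at one node, which is bounded in absolute value by the value of the flow.

There are at most $2m$ connectors, and there are $2m$ first or second arcs. Hence

$$K\Phi(\mathbf x)\le\|\mathbf z\|^2\le K\Phi(\mathbf x)+K.\tag{10}$$

For Part 1, let $\eta=\nu/(10mH)$, which is at least $M^{-2}$. For each arc of $\mathcal H$, send $\eta$ units along a source–sink path containing it. Call the sum of these flows $\mathbf x^0$, and let $\mathbf x^1=\mathbf x^0+\mathbf x^\sharp/2$. Both flows have value at most $0.6$ and satisfy

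$$\eta\le x^i_e\le0.6\,c_e\le c_e-\eta .$$

The corresponding points therefore satisfy $\|\mathbf z^i\|_\infty\le1-\eta$. Moreover, $\Phi(\mathbf x^0)\le Hm\eta\le1$ and $\Phi(\mathbf x^1)\ge H/4$. Now apply (10).

For Part 2, Theorem 1 and (10) give $\|\mathbf z\|^2\le405K$ on $Q$. Let $\mathbf z\in\tilde Q$. By flow decomposition [2], $\mathbf z-\mathbf a$ is a sum of cycle flows and simple path flows that agree with it in sign on every arc. The paths have total value $\|A\mathbf z-\mathbf d\|_1/2$. Deleting them leaves a vector $\mathbf z'$ with $A\mathbf z'=\mathbf d$ that lies entrywise between $\mathbf a$ and $\mathbf z$. Thus $\mathbf z'\in Q$ and $\|\mathbf z-\mathbf z'\|_\infty\le1/(2M)$. It follows that $\|\mathbf z\|^2\le\|\mathbf z'\|^2+1\le406K$. ■

**Corollary 2** *Consider the maximum of $\|\mathbf z\|^2$ over a nonempty flow polytope $\{\mathbf z\in[-1,1]^M:A\mathbf z=\mathbf d\}$ with rational demands, on a graph of maximum degree three. Approximating it within any constant factor is NP-hard. Approximating it within $(\log M)^{1-\delta}$ is quasi-NP-hard for every fixed $\delta\in(0,1)$.*

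*Proof:* Lemma 3 gives a gap of $L/1624$, and the reduction is polynomial for constant $L$. For the second claim, take $L=\lceil\log n\rceil^{k}$ with an integer $k\ge1/\delta$. The reduction then takes quasi-polynomial time, and

$$(\log M)^{1-\delta}=O\big((L^{1+\delta}\log L)^{1-\delta}\big)=o(L).\tag{11}$$

■

*Proof of Theorem 3:* Choose positive rationals $\kappa$ and $\tau_0$ such that $8\kappa\tau_0\le1$ and $2\kappa\le f''\le4\kappa$ on $[-\tau_0,\tau_0]$. On this interval, $f$ is convex and strictly decreasing, and its loss satisfies

$$\kappa x^2\le\ell(x)\le2\kappa x^2,\qquad|\ell'(x)|\le4\kappa|x|.\tag{12}$$

Take the graph of Lemma 3 with $L>6496/\varepsilon$. Fix a node $i_0$, with unit vector $\mathbf e_{i_0}$, and set

$$\Lambda=\kappa\tau^2KL/8,\qquad \mathbf p^*=\tau\mathbf d+\Lambda\mathbf e_{i_0}.$$

The entries of $\mathbf d$ sum to zero, so those of $\mathbf p^*$ sum to $\Lambda$. Let $B$ be the matrix that assigns each line to its head. Applying $\ell$ entrywise, we have

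$$\mathbf p(\mathbf x)=A\mathbf x+B\ell(\mathbf x).$$

*Step 1: a satisfiable formula gives $\mathbf p^*\in\mathcal P$.* Routing along a spanning tree rooted at $i_0$ defines a linear map $T$ such that $(AT\mathbf g)_i=g_i$ for $i\ne i_0$ and $\|T\mathbf g\|_\infty\le\|\mathbf g\|_1$. For $t\in[0,1]$, put $\mathbf z^t=(1-t)\mathbf z^0+t\mathbf z^1$, and consider the map

$$\mathbf x\mapsto\tau\mathbf z^t-TB\ell(\mathbf x)$$

on $[-\tau,\tau]^M$. By (12),

$$\|TB\ell(\mathbf x)\|_\infty\le2\kappa M\tau^2\le\tau/(4M^2).\tag{13}$$

The map therefore sends the cube into itself. Its Lipschitz constant in the maximum norm is at most $4\kappa\tau M\le1/2$. Hence it has a unique fixed point $\mathbf x(t)$, which depends continuously on $t$.

The fixed-point equation gives $p_i(\mathbf x(t))=\tau d_i$ for $i\ne i_0$. Since the injections sum to the total loss,

$$\mathbf p(\mathbf x(t))=\tau\mathbf d+\lambda(\mathbf x(t))\,\mathbf e_{i_0}.$$

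By (13), the squared norms of $\mathbf x(t)/\tau$ and $\mathbf z^t$ differ by at most $1\le K$. Using (12) and $L\ge48$, we get

$$\lambda(\mathbf x(0))\le6\kappa\tau^2K\le\Lambda\le\kappa\tau^2K(L/4-1)\le\lambda(\mathbf x(1)).$$

Thus $\lambda(\mathbf x(t))=\Lambda$ for some $t$, and $\mathbf p^*\in\mathcal P$.

Every entry of this flow is at least $-\tau+3\tau/(4M^2)$, which exceeds $f(\tau)=-\tau+\ell(\tau)$. The flow therefore also obeys the narrower limits $[f(\tau),\tau]$.

*Step 2: either task yields a long vector in $\tilde Q$.* Suppose that a flow vector has residual at most $(1-\varepsilon)\Lambda$. Then $|\lambda(\mathbf x)-\Lambda|\le(1-\varepsilon)\Lambda$, so $\varepsilon\Lambda\le\lambda(\mathbf x)\le2\Lambda$. Furthermore,

$$\|A\mathbf x-\tau\mathbf d\|_1\le\|\mathbf p(\mathbf x)-\mathbf p^*\|_1+\Lambda+\lambda(\mathbf x)\le4\Lambda\le\tau/M,$$

where the last inequality uses $K,L\le M$ and $\kappa\tau\le M^{-3}/8$. Together with (12), this shows that $\mathbf z=\mathbf x/\tau$ satisfies

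$$\mathbf z\in\tilde Q,\qquad\|\mathbf z\|^2\ge\varepsilon KL/16>406K.\tag{14}$$

Now suppose that $\mathbf v$ solves the second task for an optimal flow $\mathbf x^*$. The preceding calculation, with residual zero, gives $\mathbf x^*/\tau\in\tilde Q$ and $\|\mathbf x^*/\tau\|^2\ge KL/16$. Maximize $\langle\mathbf v,\mathbf z\rangle$ over $\tilde Q$, which is a rational linear program of polynomial size. Its solution satisfies

$$\|\mathbf v\|\,\|\mathbf z\|\ge\langle\mathbf v,\mathbf x^*/\tau\rangle\ge\sqrt\varepsilon\,\|\mathbf v\|\,\|\mathbf x^*/\tau\|,$$

so (14) holds again.

*Step 3: deciding the formula.* Run an algorithm for either task for its polynomial time bound. Form $\mathbf z$ as in Step 2, and accept if $\mathbf z\in\tilde Q$ and $\|\mathbf z\|^2>406K$. This test does not evaluate $f$. Steps 1 and 2 show that satisfiable formulas are accepted, and Lemma 3 shows that unsatisfiable ones are not.

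For fixed $\varepsilon$, the number $L$ is constant and the procedure takes polynomial time. For $\varepsilon=(\log M)^{\delta-1}$, choose $L$ as in Corollary 2. By (11), the condition $L>6496/\varepsilon$ holds for all large $n$, and the procedure takes quasi-polynomial time. ■

### 3.5 Optimal Power Flow with Phase Shifters

Fix the voltage magnitudes at one. A line with conductance $g>0$, susceptance magnitude $b>0$ and angle difference $\theta$ has active flows

$$x=g(1-\cos\theta)+b\sin\theta,\qquad y=g(1-\cos\theta)-b\sin\theta .$$

Near $\theta=0$, these equations define an analytic law $y=f(x)$ with $f(0)=0$, $f'(0)=-1$ and $f''(0)=2g/b^2$. Replacing $\theta$ by $-\theta$ exchanges $x$ and $y$. A small symmetric angle limit is therefore equivalent to $x\in[f(\tau),\tau]$, where $\tau$ is the value of $x$ at the largest allowed angle. Phase shifters make the angle differences independent, so Theorem 3 applies.

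**Corollary 3** *Fix $g,b>0$. Consider feasible active-power OPF instances with unit voltage magnitudes, phase shifters, lower bounds on injections and no reactive-power constraints. Even if the optimal injections are given, both tasks of Theorem 3 are NP-hard for every fixed $\varepsilon\in(0,1)$. This holds on networks of maximum degree three in which all lines have parameters $(g,b)$ and the same inverse-polynomial angle limit.*

## 4 Conclusions

For feasible GNF instances with nonnegative losses, the relaxation of [1] finds the optimal injections together with flows whose residual is at most the total loss. Unless P = NP, no polynomial-time algorithm can replace this guarantee by a smaller constant multiple of the loss. This remains true for one generator and one load with losses of constant size, and for identical lines with a small common limit.

These are worst-case results. In the hard instances, lower bounds on injections force more dissipation than the network needs, so the Pareto case solved in [1] is unaffected. The construction gives no lower bound for planar networks. We also leave open whether the maximum squared norm over a flow polytope has a polylogarithmic approximation, which would nearly match Corollary 2.

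## References

1. S. Sojoudi, S. Fattahi, and J. Lavaei. Convexification of generalized network flow problem. *Mathematical Programming*, 173:353–391, 2019.
2. R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.
3. L. A. Végh. Concave generalized flows with applications to market equilibria. arXiv:1109.3893.
4. T. Diamandis, G. Angeris, and A. Edelman. Convex network flows. arXiv:2404.00765.
5. H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10:203–225, 1990.
6. A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28:201–209, 2002.
7. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.
8. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
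9. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *ACM Symposium on Theory of Computing*, 2003.
10. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.
11. D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734.
12. M. Farivar and S. H. Low. Branch flow model: Relaxations and convexification (Parts I, II). arXiv:1204.4865.
13. J. Lavaei, D. Tse, and B. Zhang. Geometry of power flows and optimization in distribution networks. *IEEE Transactions on Power Systems*, 29:572–583, 2014.
14. K. Lehmann, A. Grastien, and P. Van Hentenryck. AC-feasibility on tree networks is NP-hard. *IEEE Transactions on Power Systems*, 31:798–801, 2016.
15. D. Bienstock and A. Verma. Strong NP-hardness of AC power flows feasibility. arXiv:1512.07315.
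16. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.
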